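\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[british]{babel}
\usepackage{mathrsfs}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the MacWilliams Identity\\ for the Skew Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
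A MacWilliams Identity determines the weight distribution of the dual of a linear code from that of the code. For codes of skew-symmetric matrices with zero diagonal over $\mathbb{F}_q$, Friedlander, Bouganis and Gadouleau expressed this identity as a functional transformation, using their skew-$q$-product. Their proof rests on the known eigenvalues of the association scheme of alternating forms and on a calculation with generalised Krawtchouk polynomials. This paper gives a short direct proof, for every prime power $q$ and every matrix size, with duality taken under $\sum_{i<j}a_{ij}b_{ij}$ (equivalently, for odd $q$, under the trace form). One family of operators on polynomials describes both the enlargement of a matrix and skew-$q$-multiplication by the two linear factors in the identity. The result then follows from an exchange relation between two such operators. No association schemes, Krawtchouk polynomials or Gaussian coefficients are used.
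\end{abstract}

\section{Introduction}

Much of the behaviour of an error correcting code is governed by the number of its codewords of each weight. For a linear code in the Hamming metric, the MacWilliams Identity \cite{MS} obtains these numbers for the dual code by substituting $X+(q-1)Y$ and $X-Y$ into the weight enumerator.

For codes of matrices, with weight measured by rank, the corresponding relations were found by Delsarte \cite{DelsarteBilinear} for bilinear forms and by Delsarte and Goethals \cite{DG} for alternating forms. They are stated in terms of the eigenvalues of an association scheme, which are generalised Krawtchouk polynomials \cite{DelsarteRecurrence}. Gadouleau and Yan \cite{GY} recovered the form of a substitution for the rank metric by introducing a non-commutative $q$-product. Friedlander, Bouganis and Gadouleau \cite[Theorem 4.6]{FBG} did the same for the skew rank metric, and their theorem is the subject of this paper.

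The proof in \cite{FBG} has three stages. The skew-$q$-powers of the two linear polynomials are expanded using Gaussian coefficients. The coefficients of their products are then shown, by a long calculation, to satisfy the recurrence studied in \cite{DelsarteRecurrence}. Finally the eigenvalues from \cite{DG} and the duality theorem for association schemes \cite{DelsarteThesis} are invoked, so that the link with matrices comes from those results. Friedlander's later treatment of Krawtchouk association schemes \cite{Friedlander} takes the same route in greater generality.

The proof given here needs none of these stages. It assumes only the canonical form of a skew-symmetric matrix and the fact that a non-trivial character sums to zero. Its one tool is the family of operators
\[
    (T_zf)(Y)=(1-Y)f(q^2Y)+zYf(Y).
\]
Skew-$q$-multiplication by the two linear polynomials acts as $T_0$ and $T_{q^m}$, where $m$ depends on the order of the matrices. On the other hand, building a canonical form one block at a time acts on the relevant character sum as $T_0$ for each non-zero block, and as $T_{q^t}$ for a zero block added at order $t$. The exchange relation $T_{q^2z}T_w=T_{q^2w}T_z$ shows that the two resulting polynomials are equal.

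Several ingredients are known. The use of the Hadamard transform follows \cite[Chapter 5]{MS} and \cite{GY}, and Gadouleau and Yan observed that, in the rank metric, adding a free coordinate corresponds to a $q$-multiplication on the right \cite[Lemma 8]{GY}. Adding a row and a column is a classical way to count skew-symmetric matrices by rank \cite[Chapter 15]{MS}, \cite[Section 3.2]{Lewis}. Equation \eqref{eq:addE} below, which we prove in a few lines, is the generating function form of the recurrence of Delsarte and Goethals \cite{DG}. Kawamura \cite[Section 4.3]{Kawamura} also evaluates these character sums by recursion on the order, and Schmidt \cite{Schmidt} treats the Hermitian analogue. The contribution here is to place both enlargements and both multiplications in a single family of operators, and to use the exchange relation in place of solving any recurrence explicitly.

Section \ref{section:prelims} fixes the notation and proves two facts of linear algebra. Section \ref{section:product} recalls the skew-$q$-product, expresses it through the operators $T_z$ and proves the exchange relation. Section \ref{section:identity} evaluates the character sum and deduces the identity, Theorem \ref{thm:main}. The moment identities that \cite{FBG} derives from this theorem, and the other schemes of \cite{Friedlander}, are not revisited.

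\section{Preliminaries}\label{section:prelims}

\subsection{Skew-Symmetric Matrices and the Skew Rank}

\begin{defn}
Let $q$ be a prime power. A square matrix $\bA$ over $\mathbb{F}_q$ is \textbf{\textit{skew-symmetric}} if $\bA^T=-\bA$ and its diagonal is zero, the second condition being automatic for odd $q$. We write $\mathscr{A}_{q,t}$ for the space of such matrices of order $t\geq0$, so that $\mathscr{A}_{q,0}$ consists of the empty matrix.
\end{defn}

Let $E_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, let $\mathcal{O}_r$ be the zero matrix of order $r$, and let $\oplus$ denote the block diagonal sum. For every $\bA\in\mathscr{A}_{q,t}$ there is a non-singular $\bP$ such that $\bP\bA\bP^T$ has the \textbf{\textit{canonical form}}
\begin{equation}\label{eq:canonical}
    E_2\oplus\cdots\oplus E_2\oplus\mathcal{O}_{t-2s},
\end{equation}
with $s$ copies of $E_2$ for some $s\geq0$ \cite{Albert}. In particular $\bA$ has even rank $2s$, and $SR(\bA)=s$ is its \textbf{\textit{skew rank}}. The parameters attached to the order $t$ are
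\begin{equation}\label{eq:nm}
    n=\left\lfloor\frac t2\right\rfloor,\qquad
    m=\begin{cases}t&\text{if $t$ is odd},\\ t-1&\text{if $t$ is even}.\end{cases}
\end{equation}

Each matrix of $\mathscr{A}_{q,t+1}$ can be written in exactly one way as
\[
    \bD^{\bv}=\begin{pmatrix}\bD&\bv\\-\bv^T&0\end{pmatrix},\qquad \bD\in\mathscr{A}_{q,t},\quad \bv\in\mathbb{F}_q^t.
\]
We write $\col(\bD)$ for the column space of $\bD$, which has $q^{2SR(\bD)}$ elements, and $\mathbf{1}_{\col(\bD)}$ for its indicator function.

\begin{lem}\label{lem:border}
If $\bD\in\mathscr{A}_{q,t}$ has skew rank $k$ and $\bv\in\mathbb{F}_q^t$, then
\begin{equation}\label{eq:border}
    Y^{SR(\bD^{\bv})}=Y^{k+1}+(1-Y)Y^k\,\mathbf{1}_{\col(\bD)}(\bv).
\end{equation}
\end{lem}

\begin{proof}
The first $t$ rows of $\bD^{\bv}$ have rank $2k$ if $\bv\in\col(\bD)$, and rank $2k+1$ otherwise. The last row adds $0$ or $1$ to this, and the total is even. So $SR(\bD^{\bv})$ is $k$ in the first case and $k+1$ in the second.
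\end{proof}

\subsection{Codes and the Inner Product}

\begin{defn}\label{def:code}
A \textbf{\textit{linear code}} is a subspace $\mathscr{C}\subseteq\mathscr{A}_{q,t}$. If it contains $c_s$ matrices of skew rank $s$, its \textbf{\textit{skew rank weight enumerator}} is
\[
    W^{SR}_{\mathscr{C}}(X,Y)=\sum_{s=0}^n c_sY^sX^{n-s}.
\]
Its \textbf{\textit{dual}} $\mathscr{C}^\perp$ consists of the $\bB\in\mathscr{A}_{q,t}$ with $\langle\bA,\bB\rangle=0$ for all $\bA\in\mathscr{C}$, where
\begin{equation}\label{eq:inner}
    \langle\bA,\bB\rangle=\sum_{i<j}a_{ij}b_{ij}.
\end{equation}
\end{defn}

\begin{note}
In \cite{FBG} the inner product is written as $Tr(\bA^T\bB)$, which equals $2\langle\bA,\bB\rangle$. For odd $q$ this gives the same dual. For even $q$ it vanishes identically, so the theorem has to be read with \eqref{eq:inner}, which gives the duality of \cite{DG} on which \cite{FBG} relies.
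\end{note}

\begin{lem}\label{lem:adjoint}
For $\bA,\bB\in\mathscr{A}_{q,t}$ and any $t\times t$ matrix $\bP$ over $\mathbb{F}_q$ we have $\langle\bP\bA\bP^T,\bB\rangle=\langle\bA,\bP^T\bB\bP\rangle$.
\end{lem}

\begin{proof}
By linearity we may take $\bA=\bx\by^T-\by\bx^T$, since such matrices span $\mathscr{A}_{q,t}$. From \eqref{eq:inner} we have $\langle\bx\by^T-\by\bx^T,\bB\rangle=\bx^T\bB\by$, so both sides equal $(\bP\bx)^T\bB(\bP\by)$.
\end{proof}

\section{The Skew-$q$-Product and the Exchange Relation}\label{section:product}

\subsection{The Skew-$q$-Product and the Skew-$q$-Transform}

\begin{defn}[{\cite[Section 3.1]{FBG}}]
Let $a=\sum_{i=0}^r a_i(\lambda)Y^iX^{r-i}$ and $b=\sum_{j=0}^s b_j(\lambda)Y^jX^{s-j}$ be homogeneous polynomials whose coefficients are real functions of $\lambda$. Their \textbf{\textit{skew-$\boldsymbol{q}$-product}} is
\begin{equation}\label{eq:product}
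    (a\ast b)(X,Y;\lambda)=\sum_{i=0}^r\sum_{j=0}^s q^{2is}a_i(\lambda)b_j(\lambda-2i)\,Y^{i+j}X^{r+s-i-j}.
\end{equation}
The \textbf{\textit{skew-$\boldsymbol{q}$-powers}} of $a$ are $a^{[0]}=1$ and $a^{[k]}=a\ast a^{[k-1]}$ for $k\geq1$.
\end{defn}

The product has identity $1$ and is associative. Indeed, if $c$ is a third polynomial, of degree $u$, then in either bracketing of $a\ast b\ast c$ the terms with indices $i,j,k$ contribute
\[
    q^{2(is+iu+ju)}a_i(\lambda)\,b_j(\lambda-2i)\,c_k(\lambda-2i-2j)
\]
to the coefficient with index $i+j+k$.

\begin{defn}[{\cite[Sections 3 and 4.3]{FBG}}]
Let $\mu=X+(q^\lambda-1)Y$ and $\nu=X-Y$. The \textbf{\textit{skew-$\boldsymbol{q}$-transform}} of $W^{SR}_{\mathscr{C}}$, evaluated at these two polynomials, is
\begin{equation}\label{eq:transform}
    \overline{W}^{SR}_{\mathscr{C}}\left(X+(q^m-1)Y,X-Y\right)=\sum_{s=0}^n c_s\left(\nu^{[s]}\ast\mu^{[n-s]}\right)(X,Y;m).
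\end{equation}
Here $\lambda$ is set equal to $m$ after the products have been formed.
\end{defn}

\subsection{The Operators $T_z$}

A homogeneous polynomial of known degree is determined by its value at $X=1$, so we work with polynomials in $Y$ alone.

\begin{defn}
For $z\in\mathbb{R}$, let $T_z$ be the linear operator on $\mathbb{C}[Y]$ given by
\begin{equation}\label{eq:T}
    (T_zf)(Y)=(1-Y)f(q^2Y)+zYf(Y).
\end{equation}
Products of operators act from right to left, and $T_z1$ is the image of the constant polynomial $1$.
\end{defn}

\begin{lem}\label{lem:product}
For $0\leq s\leq n$,
\begin{equation}\label{eq:productT}
    \left(\nu^{[s]}\ast\mu^{[n-s]}\right)(1,Y;\lambda)=T_{q^\lambda}^{\,n-s}\,T_0^{\,s}\,1.
\end{equation}
\end{lem}

\begin{proof}
At $X=1$, by \eqref{eq:product}, multiplication on the right by $\nu$ and by $\mu$ sends the term $a_i(\lambda)Y^i$ to $a_i(\lambda)$ times
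\[
    q^{2i}Y^i(1-Y)=T_0Y^i\qquad\text{and}\qquad q^{2i}Y^i\left(1+(q^{\lambda-2i}-1)Y\right)=T_{q^\lambda}Y^i
\]
respectively. By associativity, $\nu^{[s]}\ast\mu^{[n-s]}$ is obtained from $1$ by multiplying on the right $s$ times by $\nu$ and then $n-s$ times by $\mu$.
\end{proof}

\begin{lem}[Exchange relation]\label{lem:exchange}
For all $z,w\in\mathbb{R}$,
\begin{equation}\label{eq:exchange}
    T_{q^2z}T_w=T_{q^2w}T_z.
\end{equation}
Consequently, for all $k\geq0$ and $w_1,\ldots,w_k\in\mathbb{R}$,
\begin{equation}\label{eq:absorb}
    T_{q^{2k}}\,T_{w_1}\cdots T_{w_k}1=T_{q^2w_1}\cdots T_{q^2w_k}1.
\end{equation}
\end{lem}

\begin{proof}
Applying \eqref{eq:T} twice gives
\[
    (T_{q^2z}T_wf)(Y)=(1-Y)(1-q^2Y)f(q^4Y)+q^2(z+w)Y(1-Y)f(q^2Y)+q^2zwY^2f(Y),
\]
which is symmetric in $z$ and $w$. This proves \eqref{eq:exchange}. For $k=0$, Equation \eqref{eq:absorb} reads $T_11=(1-Y)+Y=1$. For $k\geq1$ it follows by induction, since $T_{q^{2k}}T_{w_1}=T_{q^2w_1}T_{q^{2(k-1)}}$.
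\end{proof}

\section{The MacWilliams Identity for the Skew Rank Metric}\label{section:identity}

\subsection{The Hadamard Transform of the Skew Rank Weight}

Fix a non-trivial additive character $\chi$ of $\mathbb{F}_q$. A non-zero linear form $\ell$ on a finite $\mathbb{F}_q$-vector space $U$ takes each value equally often, so
\begin{equation}\label{eq:orth}
    \sum_{u\in U}\chi(\ell(u))=\begin{cases}|U|&\text{if $\ell$ vanishes on $U$},\\0&\text{otherwise}.\end{cases}
\end{equation}

\begin{defn}
The \textbf{\textit{Hadamard transform}} of the skew rank weight at $\bA\in\mathscr{A}_{q,t}$ is the polynomial
\begin{equation}\label{eq:F}
    F_{\bA}(Y)=\sum_{\bB\in\mathscr{A}_{q,t}}\chi(\langle\bA,\bB\rangle)\,Y^{SR(\bB)}.
\end{equation}
\end{defn}

\begin{lem}\label{lem:blocks}
For every $t\geq0$ and $\bA\in\mathscr{A}_{q,t}$,
\begin{align}
    F_{\bA\oplus\mathcal{O}_1}&=T_{q^t}F_{\bA},\label{eq:addO}\\
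    F_{\bA\oplus E_2}&=T_0F_{\bA}.\label{eq:addE}
\end{align}
\end{lem}

\begin{proof}
In both cases we write the summation variable as $\bB=\bD^{\bv}$, put $k=SR(\bD)$ and sum over $\bv$ first.

For \eqref{eq:addO} we have $\bD\in\mathscr{A}_{q,t}$ and $\langle\bA\oplus\mathcal{O}_1,\bD^{\bv}\rangle=\langle\bA,\bD\rangle$, while
\[
    \sum_{\bv\in\mathbb{F}_q^t}Y^{SR(\bD^{\bv})}\overset{\eqref{eq:border}}{=}q^tY^{k+1}+(1-Y)(q^2Y)^k=T_{q^t}Y^k.
\]
Multiplying by $\chi(\langle\bA,\bD\rangle)$ and summing over $\bD$ gives \eqref{eq:addO}.

For \eqref{eq:addE} we have $\bD\in\mathscr{A}_{q,t+1}$ and $\langle\bA\oplus E_2,\bD^{\bv}\rangle=\langle\bA\oplus\mathcal{O}_1,\bD\rangle+v_{t+1}$. The term $Y^{k+1}$ of \eqref{eq:border} now cancels by \eqref{eq:orth}, leaving
\[
    \sum_{\bv\in\mathbb{F}_q^{t+1}}\chi(v_{t+1})Y^{SR(\bD^{\bv})}=(1-Y)Y^k\sum_{\bv\in\col(\bD)}\chi(v_{t+1}).
\]
By \eqref{eq:orth} again, this equals $(1-Y)(q^2Y)^k=T_0Y^k$ if the last row of $\bD$ is zero, and $0$ otherwise. So only the matrices $\bD=\bD'\oplus\mathcal{O}_1$ with $\bD'\in\mathscr{A}_{q,t}$ contribute, and
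\[
    F_{\bA\oplus E_2}=\sum_{\bD'\in\mathscr{A}_{q,t}}\chi(\langle\bA,\bD'\rangle)\,T_0Y^{SR(\bD')}=T_0F_{\bA}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:F}
If $\bA\in\mathscr{A}_{q,t}$ has skew rank $s$, and $n$, $m$ are as in \eqref{eq:nm}, then
\begin{equation}\label{eq:FT}
    F_{\bA}=T_{q^m}^{\,n-s}\,T_0^{\,s}\,1.
\end{equation}
\end{prop}

\begin{proof}
For non-singular $\bP$, the map $\bB\mapsto\bP^T\bB\bP$ permutes $\mathscr{A}_{q,t}$ and preserves skew rank. Hence $F_{\bP\bA\bP^T}=F_{\bA}$ by Lemma \ref{lem:adjoint}, and we may take $\bA$ in the canonical form \eqref{eq:canonical}. We fix $s$ and use induction on $t\geq2s$.

The empty matrix has transform $1$. So for $t=2s$, where $n=s$, Equation \eqref{eq:addE} gives $F_{\bA}=T_0^{\,s}1$ as required. Now suppose that \eqref{eq:FT} holds for $\bA$ of order $t$. Then
\[
    F_{\bA\oplus\mathcal{O}_1}\overset{\eqref{eq:addO}}{=}T_{q^t}\,T_{q^m}^{\,n-s}\,T_0^{\,s}\,1=
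    \begin{cases}
        T_{q^m}^{\,n+1-s}\,T_0^{\,s}\,1&\text{if $t$ is odd, since $t=m$},\\[4pt]
        T_{q^{m+2}}^{\,n-s}\,T_0^{\,s}\,1&\text{if $t=2n$, by \eqref{eq:absorb} with $k=n$}.
    \end{cases}
\]
The parameters attached to the order $t+1$ are $(n+1,m)$ in the first case and $(n,m+2)$ in the second. So \eqref{eq:FT} holds for $\bA\oplus\mathcal{O}_1$.
\end{proof}

\subsection{Proof of the Identity}

\begin{thm}[The MacWilliams Identity for the Skew Rank Metric {\cite[Theorem 4.6]{FBG}}]\label{thm:main}
Let $q$ be a prime power and let $\mathscr{C}\subseteq\mathscr{A}_{q,t}$ be a linear code, with dual $\mathscr{C}^\perp$ under \eqref{eq:inner}. Then
\begin{equation}
    W^{SR}_{\mathscr{C}^\perp}(X,Y)=\frac{1}{|\mathscr{C}|}\,\overline{W}^{SR}_{\mathscr{C}}\left(X+(q^m-1)Y,X-Y\right).
\end{equation}
\end{thm}

\begin{proof}
Both sides are homogeneous of degree $n$, so we may set $X=1$. Then
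\begin{align*}
    |\mathscr{C}|\,W^{SR}_{\mathscr{C}^\perp}(1,Y)
    &\overset{\eqref{eq:orth}}{=}\sum_{\bB\in\mathscr{A}_{q,t}}Y^{SR(\bB)}\sum_{\bA\in\mathscr{C}}\chi(\langle\bA,\bB\rangle)
    \overset{\eqref{eq:F}}{=}\sum_{\bA\in\mathscr{C}}F_{\bA}(Y)\\
    &\overset{\eqref{eq:FT}}{=}\sum_{s=0}^n c_s\,T_{q^m}^{\,n-s}\,T_0^{\,s}\,1
    \overset{\eqref{eq:productT}}{=}\sum_{s=0}^n c_s\left(\nu^{[s]}\ast\mu^{[n-s]}\right)(1,Y;m),
\end{align*}
and the last sum is \eqref{eq:transform} at $X=1$.
\end{proof}

\begin{exmp}
Let $q=3$ and $t=4$, so that $n=2$ and $q^m=27$. The transforms at matrices of skew rank $0$, $1$ and $2$ are
\[
    T_{27}^{\,2}1=1+260Y+468Y^2,\qquad T_{27}T_01=1+17Y-18Y^2,\qquad T_0^{\,2}1=1-10Y+9Y^2.
\]
The $27$ matrices supported on the first row and column form a code with enumerator $X^2+26XY$. At $X=1$ the theorem gives its dual the enumerator
\[
    \tfrac1{27}\left((1+260Y+468Y^2)+26(1+17Y-18Y^2)\right)=1+26Y.
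\]
This agrees with a direct count, because the dual consists of the matrices $\mathcal{O}_1\oplus\bD$ with $\bD\in\mathscr{A}_{3,3}$.
\end{exmp}

\begin{note}
The number of skew-symmetric matrices of each rank, which \cite{FBG} quotes from Carlitz \cite{Carlitz}, was not needed. Taking $\mathscr{C}=\{\mathcal{O}_t\}$ in Theorem \ref{thm:main} shows that the weight enumerator of $\mathscr{A}_{q,t}$ is $\mu^{[n]}(X,Y;m)$.
\end{note}

\begin{thebibliography}{99}

\bibitem{Albert}
A. A. Albert. Symmetric and alternate matrices in an arbitrary field, I. \emph{Transactions of the American Mathematical Society} 43 (1938), 386--436.

\bibitem{Carlitz}
L. Carlitz. Representations by skew forms in a finite field. \emph{Archiv der Mathematik} 5 (1954), 19--31.

\bibitem{DelsarteThesis}
P. Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Research Reports Supplements} 10 (1973).

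\bibitem{DelsarteRecurrence}
P. Delsarte. Properties and applications of the recurrence $F(i+1,k+1,n+1)=q^{k+1}F(i,k+1,n)-q^kF(i,k,n)$. \emph{SIAM Journal on Applied Mathematics} 31 (1976), 262--270.

\bibitem{DelsarteBilinear}
P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{Journal of Combinatorial Theory, Series A} 25 (1978), 226--241.

\bibitem{DG}
P. Delsarte and J.-M. Goethals. Alternating bilinear forms over $GF(q)$. \emph{Journal of Combinatorial Theory, Series A} 19 (1975), 26--50.

\bibitem{Friedlander}
I. Friedlander. The MacWilliams Identity for Krawtchouk association schemes. arXiv:2401.07319 (2024).

\bibitem{FBG}
I. Friedlander, T. Bouganis and M. Gadouleau. The MacWilliams Identity for the skew rank metric. \emph{Advances in Mathematics of Communications}, doi:10.3934/amc.2023045. Numbering as in arXiv:2210.16153.

\bibitem{GY}
M. Gadouleau and Z. Yan. MacWilliams identity for codes with the rank metric. \emph{EURASIP Journal on Wireless Communications and Networking} (2008), Article 754021. Numbering as in arXiv:0706.1751.

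\bibitem{Kawamura}
K. Kawamura. $q$-Hypergeometric polynomials and group-invariant Fourier transformations over a finite field. arXiv:2008.13408 (2020).

\bibitem{Lewis}
J. B. Lewis, R. I. Liu, A. H. Morales, G. Panova, S. V Sam and Y. X Zhang. Matrices with restricted entries and $q$-analogues of permutations. arXiv:1011.4539 (2010).

\bibitem{MS}
F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Schmidt}
K.-U. Schmidt. Hermitian rank distance codes. arXiv:1702.02793 (2017).

\end{thebibliography}

\end{document}
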